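# Limits of Primal-Side Control Reconfiguration of Primal–Dual Systems: the Factors 2 and 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a primal–dual gradient system can be accelerated by extra dynamics that act on the primal variables only. The dual update and the saddle point are kept. The extra dynamics form a linear time-invariant filter of any finite order, the same for every coordinate. Let $1-\omega$ be the worst-case rate of the dual update under exact primal minimization, and let $\kappa$ and $\tau$ be the condition numbers of the objective and of the constraint Gram matrix. As $\kappa,\tau\to\infty$, for every dual step size compatible with stability of the original system, the best worst-case rate is $1-(2+O(1/(\kappa\tau)))\omega$ for quadratic objectives. It is $1-(\tfrac32+O(1/\kappa+1/\tau))\omega$ for smooth strongly convex objectives of unrestricted dimension. Explicit redesigns match both limits. For quadratic objectives we also show that a barrier persists under exact model knowledge if a gain margin of two is required, and that a 2-periodic redesign started from rest escapes the limit.

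## I. Introduction

Many engineered networks behave as primal–dual gradient algorithms. Their dual variables are often queues or integrators built into the infrastructure, while the primal variables belong to end users. A modification confined to the primal side is therefore the easiest to deploy.

Shu, Zhang, Li and Papachristodoulou [1] proposed to improve such systems by recovering the underlying optimization problem and adding extra dynamics borrowed from a faster algorithm. For gradient systems, momentum reduces the convergence time from order $\kappa$ to order $\sqrt\kappa$. For primal–dual systems, which they call Class-$\mathcal S$, they give an augmented Lagrangian (AL) redesign and a hat-$x$ redesign. Both preserve the saddle point and enter only the primal equation. How much redesigns of this kind can gain is left open.

When both equations may be changed, the order of the answer is known. Plain primal–dual iterations need $O(\kappa\tau)$ steps per digit of accuracy [2]. The optimal order is $\sqrt{\kappa\tau}$ [3], and single-loop methods attain it [4]. Frequency-domain synthesis for this problem appears in [5]. These works choose the dual update freely, so they do not measure the cost of keeping it.

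The closest results in method concern unconstrained problems. Tannenbaum's gain-margin theory [6] yields the optimality of the heavy ball (HB) method on quadratics [7], [8]. The triple momentum method [9] has the optimal rate on smooth strongly convex functions [10]. Those limits come from the one-step delay of an iteration. The limits below come from a different source: the fixed dual integrator prescribes a derivative of the closed loop at $z=1$.

The contributions are as follows.

- For quadratic objectives, no time-invariant primal-side filter has $1-\rho$ above $2\omega\kappa\tau/(\kappa\tau-1)$, where $\rho$ is its worst-case rate. An explicit redesign reaches $2\omega\kappa\tau/(\kappa\tau+5)$ at every stable dual step size.
- For smooth strongly convex objectives of unrestricted dimension, the limit is $\frac32\omega\kappa/(\kappa-1)$. If $\kappa,\tau\ge25$, an explicit redesign reaches $\frac32\omega\tau/(\tau+1)$ at every stable dual step size.
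- For quadratic objectives, a model-based time-invariant design with gain margin two has an error constant that is exponential in its speed-up over the mean dual time constant. In contrast, a 2-periodic design started from rest reaches the order $\sqrt{\kappa\tau}$.

Section II states the problem. Section III gives the limits and the redesigns, Section IV evaluates them on examples, and Section V concludes. One longer proof is in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm. The class $\mathscr S_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient. A system starts *from rest* if all its states are initially zero. A function $F$ is *$\rho$-positive* if it is analytic with positive real part on $\{|z|>\rho\}\cup\{\infty\}$. For $0<\rho<1$, the Schwarz–Pick lemma applied to $F(\rho/w)$ then gives

$$|F'(1)|\le \frac{2\rho}{1-\rho^2}\operatorname{Re}F(1).\tag{1}$$

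## II. Preliminaries

### A. Target Systems

Fix $0<\mu<L$, $0<\underline\sigma\le\bar\sigma$ and step sizes $\varepsilon_1,\varepsilon_2>0$. As in [1], consider

$$x_{k+1}=x_k-\varepsilon_1\big(\nabla f(x_k)+B^T\lambda_k\big)+\Delta u_k,\tag{2a}$$

$$\lambda_{k+1}=\lambda_k+\varepsilon_2(Bx_k-b),\tag{2b}$$

where $x_k\in\mathbb R^n$, $\lambda_k\in\mathbb R^m$, and $\Delta u_k=0$ in the original system.

Let $\mathcal S_{\rm nl}$ be the class of these systems, in all dimensions, with $f\in\mathscr S_{\mu,L}$ and $\underline\sigma^2I\preceq BB^T\preceq\bar\sigma^2I$. Let $\mathcal S_{\rm lin}$ be the subclass in which $f$ is quadratic, and denote its Hessian by $Q$. Each system has a unique saddle point $(x^*,\lambda^*)$, given by $\nabla f(x^*)+B^T\lambda^*=0$ and $Bx^*=b$. Put

$$\kappa=\frac L\mu,\qquad \tau=\frac{\bar\sigma^2}{\underline\sigma^2},\qquad \omega=\frac{\varepsilon_2\underline\sigma^2}{L}.$$

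The following assumption is used only where it is cited.

**Assumption 1.** $\varepsilon_2\bar\sigma^2<\mu$, that is, $\omega<1/(\kappa\tau)$.

It is necessary for the original system to be stable on $\mathcal S_{\rm lin}$. Indeed, for $Q=\mu$ and $B=\bar\sigma$ the two eigenvalues have product $1-\varepsilon_1(\mu-\varepsilon_2\bar\sigma^2)$.

If $x_k$ minimized the Lagrangian exactly, (2b) would have iteration matrix $I-\varepsilon_2BQ^{-1}B^T$. Under Assumption 1 its worst-case rate is $1-\omega$. Thus $\omega$ measures the speed obtained with an infinitely fast primal side.

### B. Motivating Applications

In primal–dual congestion control with a fixed set of active links, (2b) is run by the links, and source $i$ observes the price $(B^T\lambda_k)_i$. Adding $\Delta u_k$ changes the source protocol and leaves the routers alone.

In distributed proportional-integral (PI) control on a connected graph with Laplacian $\mathcal L$, one may take $Q=k_P\mathcal L+k_0I$ and a full-row-rank $B$ with $B^TB=\mathcal L$. The step size $\varepsilon_2$ is then the installed integral gain.

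### C. Problem Setup

**Definition 1.** A *retrofit* is a finite-dimensional causal linear time-invariant (LTI) system with four scalar inputs and one output. A copy of it at each coordinate $i$ produces $(\Delta u_k)_i$ from the $i$th entries of

$$x_k,\qquad \nabla f(x_k),\qquad B^T\lambda_k,\qquad B^T(Bx_k-b).$$

It may depend on $\mu,L,\underline\sigma,\bar\sigma,\varepsilon_1,\varepsilon_2$.

The definition covers the AL and hat-$x$ redesigns, primal momentum of any order, a change of $\varepsilon_1$, and all their combinations.

**Definition 2.** Let $\xi_k$ be the full closed-loop state. A retrofit *has rate* $\rho\in(0,1)$ on a class if both conditions below hold.

1. Every system in the class has a closed-loop equilibrium $\xi^*$ whose $(x,\lambda)$ part is $(x^*,\lambda^*)$.
2. For every $r\in(\rho,1)$ there is a constant $C$, common to the class, such that $\|\xi_k-\xi^*\|\le Cr^k\|\xi_0-\xi^*\|$ for all $k$ and $\xi_0$.

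The problem is to find the infima $\rho_{\rm lin}$ and $\rho_{\rm nl}$ of the achievable rates on the two classes.

Keeping $\lambda^*$, as the redesigns in [1] do, is essential. Otherwise one could imitate a larger $\varepsilon_2$ by rescaling the price.

## III. Limits and Redesign Methodology

### A. An Invariant of All Retrofits

Consider the scalar systems $f(x)=\frac h2x^2-dx$, $B=\sqrt s$, where $(h,s)$ lies in the rectangle $\mathcal R=[\mu,L]\times[\underline\sigma^2,\bar\sigma^2]$. Identity (3) below is a form of Truxal's velocity-constant formula [11].

**Lemma 1.** *Let a retrofit have rate $\rho$ on $\mathcal S_{\rm lin}$. There are monic real polynomials $\chi_{h,s}$ of a common degree, affine in $(h,s)$, and a constant $c_0$ with the following properties for $(h,s)\in\mathcal R$. The polynomial $\chi_{h,s}$ has no zero in $|z|>\rho$, the transfer function from $d$ to $x$ is $\partial_h\chi_{h,s}/\chi_{h,s}$, and*

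$$\frac{\chi_{h,s}'(1)}{\chi_{h,s}(1)}=\frac{h}{\varepsilon_2s}+c_0.\tag{3}$$

*Proof.* Take $z$-transforms from rest. By (2b), the fourth input of the retrofit is $(z-1)\sqrt s\,\lambda/\varepsilon_2$. Hence (2a) becomes

$$A_0(z)x=-A_1(z)(hx-d)-A_2(z)\sqrt s\,\lambda .$$

Here $A_0,A_1,A_2$ are real polynomials independent of $(h,s)$, and we may assume that no point is a zero of all three. We take $A_0$ monic. Causality gives $\deg A_1<\deg A_0$ and $\deg A_2\le\deg A_0$. Put

$$\chi_{h,s}=(z-1)(A_0+hA_1)+\varepsilon_2sA_2 .$$

Elimination gives the stated transfer function, and also

$$\chi_{h,s}\,\lambda=\varepsilon_2\sqrt s\,A_1d-\varepsilon_2(A_0+hA_1)b .$$

The responses to constant $d$ and $b$ converge with error $O(r^k)$ for every $r>\rho$. Therefore $A_1/\chi_{h,s}$ and $A_0/\chi_{h,s}$ have no pole in $|z|>\rho$. By the definition of $\chi_{h,s}$, neither has $A_2/\chi_{h,s}$. Since the three polynomials have no common zero, $\chi_{h,s}$ has no zero there.

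The limit of $\lambda_k$ is $\lambda^*=d/\sqrt s-hb/s$. This forces $A_0(1)=0$ and $A_1(1)=A_2(1)\ne0$. Now (3) holds with $c_0=A_2'(1)/A_2(1)$. ∎

### B. Systems in $\mathcal S_{\rm lin}$

#### 1) Limit on the Convergence Rate

**Theorem 1.** *For any $\varepsilon_2>0$, a retrofit with rate $\rho$ on $\mathcal S_{\rm lin}$ satisfies*

$$1-\rho\le 2\omega\,\frac{\kappa\tau}{\kappa\tau-1}.$$

*Proof.* Every convex combination of $\chi_{L,\underline\sigma^2}$ and $\chi_{\mu,\bar\sigma^2}$ equals $\chi_{h,s}$ for some $(h,s)\in\mathcal R$. Hence the quotient $X=\chi_{L,\underline\sigma^2}/\chi_{\mu,\bar\sigma^2}$ is analytic and omits $(-\infty,0]$ on $|z|>\rho$. Also $X(\infty)=1$. Its principal square root is therefore $\rho$-positive. By (3) and (1),

$$\frac1{2\omega}\Big(1-\frac1{\kappa\tau}\Big)=\frac{X'(1)}{2X(1)}\le\frac{2\rho}{1-\rho^2}\le\frac1{1-\rho}.\qquad∎$$

The proof uses only scalar systems started from rest.

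#### 2) Redesign via a Heavy Ball and a Filtered Price

Making the primal side infinitely fast gives only $\omega$. To reach $2\omega$, the primal side responds to a *lagged* price $\pi_k$. The lag acts on the dual integrator as momentum.

**Algorithm 1.** Set

$$t=\frac{\omega}{1+4\kappa\omega^2},\qquad \rho=\frac{1-t}{1+t},\qquad \alpha=4\kappa t\varepsilon_2 .$$

Choose $\Delta u_k$ so that

$$\begin{aligned}
\pi_k&=\rho^2\pi_{k-1}+(1-\rho^2)B^T\lambda_k,\\
x_{k+1}&=x_k+\rho^2(x_k-x_{k-1})-\frac{(1+\rho)^2}{2L}\Big(\nabla f(x_k)+\pi_k+\alpha B^T(Bx_k-b)\Big).
\end{aligned}$$

**Theorem 2.** *Suppose $4\kappa(\tau-1)\omega^2\le1$, which holds under Assumption 1. Then Algorithm 1 has rate $\rho$ on $\mathcal S_{\rm lin}$, where*

$$1-\rho=\frac{2\omega}{1+\omega+4\kappa\omega^2}.$$

*Proof.* The saddle point, with $\pi=B^T\lambda^*$, is an equilibrium. Translate it to zero.

Define $\nu_k=\rho^2\nu_{k-1}+(1-\rho^2)\lambda_k$ with $\nu_{-1}=0$. Then $\pi_k=B^T\nu_k+\rho^{2k+2}\pi_{-1}$. Up to an input of size $O(\rho^{2k}\|\pi_{-1}\|)$, the vector $y_k=(x_k,\nu_k)$ obeys

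$$y_{k+1}=y_k+\rho^2(y_k-y_{k-1})-(1+\rho)^2Ky_k,\qquad
K=\begin{bmatrix}\eta(Q+\alpha B^TB)&\eta B^T\\-\epsilon B&0\end{bmatrix},$$

where $\eta=1/(2L)$ and $\epsilon=t\varepsilon_2$.

We symmetrize $K$ in the manner of [12], [13]. Let $J=\operatorname{diag}\{I/\eta,-I/\epsilon\}$, so that $JK$ is symmetric, and put $H=J(K-\frac1{4\kappa}I)$. Both $H$ and $HK$ are symmetric, and

$$y^THy=x^T\big(Q-\tfrac\mu2I\big)x+\alpha^{-1}\|\nu+\alpha Bx\|^2 .$$

Thus $K$ is self-adjoint for an inner product that is equivalent to the Euclidean one, uniformly over the class.

Let $u$ be an eigenvalue of $K$ with eigenvector $(x,\nu)$. It is real and nonzero, $x\neq0$, and

$$u^2x-\eta u(Q+\alpha B^TB)x+\eta\epsilon B^TBx=0.\tag{4}$$

Taking the inner product with $x$ and using the hypothesis gives

$$0<u\le\eta(L+\alpha\bar\sigma^2)=\tfrac12+2\kappa\tau\omega t\le1 .$$

Suppose $u<1/(4\kappa)$. Then $\eta Q-uI\succ0$, and (4) reads

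$$u(\eta Q-uI)x=\eta\epsilon(1-4\kappa u)B^TBx .$$

So $Bx\ne0$, and $u$ is an eigenvalue of $\eta\epsilon(1-4\kappa u)B(\eta Q-uI)^{-1}B^T$. This gives $u\ge t\omega(1-4\kappa u)$. In all cases, therefore,

$$\frac1u\le\frac1{t\omega}+4\kappa\le\frac1{t^2}.$$

For $u\in[t^2,1]$, both roots of

$$(z-1)(z-\rho^2)+(1+\rho)^2uz\tag{5}$$

have modulus $\rho$. Hence $\|y_k\|\le C(k+1)\rho^k\|\xi_0\|$, uniformly over the class. The same bound follows for $\lambda_k$ and $\pi_k$. ∎

**Remark 1.** The original system with $\varepsilon_1=1/L$ already has spectral radius at most $1-\omega$ when $\kappa(\tau+2)\omega\le1$. Its eigenvalues are $1-u$, where $u$ solves (4) with $\eta=1/L$, $\epsilon=\varepsilon_2$ and $\alpha=0$. The argument above puts real $u$ in $[\min\{\omega,1/\kappa\},1]=[\omega,1]$. For nonreal $u$, the inner product of (4) with $x$ gives $|1-u|^2\le1-1/\kappa+\tau\omega\le1-2\omega$. In this range, Theorem 1 therefore also bounds the gain over the unmodified system.

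### C. Systems in $\mathcal S_{\rm nl}$

#### 1) Limit on the Convergence Rate

**Theorem 3.** *For any $\varepsilon_2>0$, a retrofit with rate $\rho$ on $\mathcal S_{\rm nl}$ satisfies*

$$\frac1\omega\Big(1-\frac1\kappa\Big)\le\frac{2\rho+\rho^2}{1-\rho^2},\qquad\text{and hence}\qquad 1-\rho\le\frac32\,\omega\,\frac{\kappa}{\kappa-1}.$$

The proof first shows that a Zames–Falb multiplier [14], possibly noncausal, must exist. This part combines convex interpolation [15] with rotating trajectories, and related arguments appear in [16], [17]. It then bounds what any such multiplier can contribute, using the Wiener–Hopf factorization familiar from random walks.

*Proof.* Take $B=\underline\sigma I$ and $b=0$. Write $\nabla f(x_k)=Lx_k-(L-\mu)p_k$ and $q_k=x_k-p_k$. Each coordinate of the closed loop is then a copy of one system

$$\xi_{k+1}=\mathcal A\xi_k+\mathcal Bp_k,\qquad x_k=\mathcal C\xi_k .$$

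The case $p=0$ shows that $\mathcal A$ has spectral radius at most $\rho$. By Lemma 1, the transfer function from $p$ to $-q$ is

$$M=\frac{\chi_{\mu,\underline\sigma^2}}{\chi_{L,\underline\sigma^2}},\qquad\text{and}\qquad -\frac{M'(1)}{M(1)}=\frac1\omega\Big(1-\frac1\kappa\Big).\tag{6}$$

In particular $\mathcal B\ne0$. Fix $r\in(\rho,1)$.

*Step 1: slow trajectories.* We claim that, for large $T$, no finitely supported probability measure $\nu$ on $|z|=r$ and no number $c\ge0$ satisfy

$$\begin{aligned}
\operatorname{Re}\int M(z)(1-z^j)\,d\nu+c(1-r^{2j})&\le0\qquad(0<|j|\le T),\\
\operatorname{Re}\int M(z)\,d\nu+c&\le0 .
\end{aligned}\tag{7}$$

Suppose they do. Regard $L^2(\nu)$ as a real Euclidean space with inner product $\operatorname{Re}\int g\bar h\,d\nu$. For $0\le k\le T$ put

$$p_k=z^k,\qquad q_k=-M(z)z^k,\qquad \Phi_k=cr^{2k},$$

and add an index $*$ with $p_*=q_*=0$ and $\Phi_*=0$. Conditions (7) and $c\geq 0$ say that

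$$\Phi_j\ge\Phi_k+\langle p_k,q_j-q_k\rangle\tag{8}$$

for all indices $j,k$, including $*$.

The convex function $\Phi(q)=\max_k\{\Phi_k+\langle p_k,q-q_k\rangle\}$ therefore has $p_k\in\partial\Phi(q_k)$. Its Moreau envelope $e(x)=\min_q\{\Phi(q)+\frac12\|x-q\|^2\}$ is convex with 1-Lipschitz gradient. It satisfies $\nabla e(p_k+q_k)=p_k$ and $\nabla e(0)=0$.

Hence $f=\frac L2\|\cdot\|^2-(L-\mu)e$ lies in $\mathscr S_{\mu,L}$, and the closed loop has equilibrium zero. The sequence

$$\xi_k=(zI-\mathcal A)^{-1}\mathcal Bz^k,\qquad 0\le k\le T,$$

has $x_k=p_k+q_k$, so it is a closed-loop trajectory. It satisfies $\|\xi_T\|=r^T\|\xi_0\|\neq0$. For large $T$ this contradicts Definition 2, applied with a number between $\rho$ and $r$. The claim follows.

*Step 2: a multiplier.* As $\nu$ varies, the real parts of the integrals in (7) fill a compact convex subset of $\mathbb R^{2T+1}$. By Step 1, this set misses the polyhedral cone of vectors that satisfy (7) for some $c\ge0$. Strict separation gives weights $h_j,h_*\ge0$ such that

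$$\Pi(z)=h_*+\sum_{0<|j|\le T}h_j(1-z^j)$$

satisfies $\Pi(r^2)\ge0$ and $\operatorname{Re}(\Pi M)>0$ on $|z|=r$.

Increase $h_*$ slightly and rescale. Then $\Pi=1-N$, where $N$ is a Laurent polynomial with nonnegative coefficients, $N(1)<1$ and $N(r^2)<1$.

*Step 3: factorization.* The function $y\mapsto N(e^y)$ is convex, so $N<1$ on $[r^2,1]$. On $r^2\le|z|\le1$ we thus have absolutely convergent expansions

$$-\log\Pi=\sum_{i\ge1}\frac{N^i}{i}=U+V,\qquad U(z)=\sum_{j\ge1}\ell_{-j}z^{-j},\qquad V(z)=\sum_{j\ge0}\ell_jz^j,$$

with all $\ell_j\ge0$.

The series $e^V$ has only nonnegative powers, with nonnegative coefficients. The identity $e^{-U}=(1-N)e^V$ therefore shows that

$$e^{-U(z)}=1-\sum_{j\ge1}a_jz^{-j},\qquad a_j\ge0 .$$

This function is positive at $z=r^2$, so

$$1-\sum_j a_j>\sum_j a_j(r^{-2j}-1)\ge(r^{-2}-1)\sum_j ja_j .$$

Consequently

$$-U'(1)=\frac{\sum_j ja_j}{1-\sum_j a_j}\le\frac{r^2}{1-r^2}.\tag{9}$$

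*Step 4: conclusion.* Put

$$F(z)=M(z)\exp\big(-U(z)+V(r^2/z)\big).$$

This function is analytic on $|z|\ge r$, including infinity. On $|z|=r$ we have $V(r^2/z)=\overline{V(z)}$, so there $F=\Pi M\,e^{2\operatorname{Re}V}$. By the minimum principle, $F$ is $r$-positive. Since $V'(r^2)\ge0$, inequalities (1) and (9) give

$$-\frac{M'(1)}{M(1)}=-\frac{F'(1)}{F(1)}-U'(1)-r^2V'(r^2)\le\frac{2r+r^2}{1-r^2}.$$

Use (6) and let $r\downarrow\rho$. The second assertion follows from $(2\rho+\rho^2)/(1+\rho)\le3/2$. ∎

#### 2) Redesign via a Filtered Augmented Lagrangian Price

The matching redesign passes the AL price through a first-order lag. On the system $Q=L$, $B=\underline\sigma$, it places poles at $\rho$ and $\rho^2$, as triple momentum [9] does on its slowest mode.

**Algorithm 2.** Let $\rho\in(0,1)$ and $\beta$ be given by

$$\frac{2+\rho}{1-\rho^2}=\frac1\omega+\kappa,\qquad \beta=1-\frac{(1-\rho)(1-\rho^2)}{\omega}.\tag{10}$$

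Choose $\Delta u_k$ so that

$$\begin{aligned}
\pi_k&=\beta\pi_{k-1}+(1-\beta)B^T\big(\lambda_k+\kappa\varepsilon_2(Bx_k-b)\big),\\
x_{k+1}&=x_k-\tfrac1L\big(\nabla f(x_k)+\pi_k\big).
\end{aligned}$$

**Theorem 4.** *Let Assumption 1 hold and let $\kappa,\tau\ge25$. Then Algorithm 2 has rate $\rho$ on $\mathcal S_{\rm nl}$, and*

$$1-\rho\ge\frac{3\omega}{2(1+\kappa\omega)}.$$

The proof is in the Appendix. Theorems 1–4 together give the two constants.

**Corollary 1.** *Under Assumption 1,*

$$2\,\frac{\kappa\tau}{\kappa\tau+5}\le\frac{1-\rho_{\rm lin}}{\omega}\le2\,\frac{\kappa\tau}{\kappa\tau-1}.$$

*If also $\kappa,\tau\ge25$, then*

$$\frac32\,\frac{\tau}{\tau+1}\le\frac{1-\rho_{\rm nl}}{\omega}\le\frac32\,\frac{\kappa}{\kappa-1}.$$

In particular, $1-\rho_{\rm lin}<2/(\kappa\tau-1)$, so no retrofit achieves square-root acceleration at a dual step size for which the original class is stable. Any larger gain from an AL or hat-$x$ redesign must come from also increasing $\varepsilon_2$.

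### D. Larger Classes of Redesigns

#### 1) Model-Based Redesign

Now fix one system with $f(x)=\frac12x^TQx$. Let $\Delta u_k$ be the output of any finite-dimensional causal LTI system with inputs $x_k$, $\lambda_k$ and $Bx_k-b$. This system may be centralized and may depend on $Q$ and $B$.

Say that the design has *gain margin two* if the closed loop is asymptotically stable when the signal $Bx_k-b$ is doubled wherever it is used. Define the mean dual time constant

$$\bar T=\frac1m\operatorname{tr}\big(\varepsilon_2BQ^{-1}B^T\big)^{-1}.$$

The next bound is a Poisson–Jensen constraint in the tradition of [18].

**Theorem 5.** *Let such a design have gain margin two, and let $\frac14\le\rho<1$. Suppose that, from rest and for every $b$, we have $\lambda_k\to\lambda^*$ and $\|Bx_k-b\|\le C\rho^k\|b\|$. Then*

$$C\ge\tfrac14\exp\big((1-\rho)\bar T/4\big).$$

*Proof.* Write $Bx_k-b=-E_kb$ and $E(w)=\sum_kE_kw^k$. Since $E_0=I$, we have $C\ge1$. Summing (2b) gives $E(1)=(\varepsilon_2BQ^{-1}B^T)^{-1}$.

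In the variable $w=1/z$, the sensitivity matrix of the loop broken at the residual is $(1-w)E(w)$. Let $\mathcal A_1$ and $\mathcal A_2$ be the closed-loop matrices with nominal and doubled residual. The matrix determinant lemma gives

$$\det\big(2I-(1-w)E(w)\big)=\frac{\det(I-w\mathcal A_2)}{\det(I-w\mathcal A_1)} .$$

Therefore

$$\phi(w)=\frac{\det\big(I-\frac12(1-w)E(w)\big)}{(1-\rho w)^m}$$

is analytic in $|w|<1/\rho$ and has no zero in $|w|\le1$. Moreover, $\phi'(1)/\phi(1)\ge m\bar T/2$.

Put $R=\rho^{-1/2}\le2$. On $|w|=R$,

$$|1-w|=R|1-\rho w|,\qquad |1-\rho w|\ge1-\sqrt\rho,\qquad \|E(w)\|\le \frac{C}{1-\sqrt\rho}.$$

Hence $\psi=\phi/\big((4C)^m\phi(1)\big)$ satisfies $|\psi|\le1$ on $|w|\le R$. We claim that

$$\operatorname{Re}\frac{\psi'(1)}{\psi(1)}\le\frac{R^2+1}{R^2-1}\log\frac1{|\psi(1)|}.\tag{11}$$

Factor $\psi$ into Blaschke factors of the disc $|w|<R$ and a zero-free function bounded by one. Both sides of (11) add over the factors. For the zero-free factor, apply (1) with radius $1/R$ to its negative logarithm, and use $2R\le R^2+1$.

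A Blaschke factor has the form $g(w)=R(w-a)/(R^2-\bar aw)$ with $1<|a|<R$. Put $D=(R^2-|a|^2)/|R^2-a|^2$. Since $\operatorname{Re}\frac1{1-a}\le\frac12$,

$$\operatorname{Re}\frac{g'(1)}{g(1)}=D\Big(1+(R^2-1)\operatorname{Re}\frac1{1-a}\Big)\le\frac{R^2+1}2D .$$

On the other hand,

$$\log\frac1{|g(1)|}\ge\frac{1-|g(1)|^2}2=\frac{R^2-1}2D .$$

This proves (11). It follows that $\bar T/2\le\frac{1+\rho}{1-\rho}\log(4C)$, which implies the theorem. ∎

#### 2) Periodic Redesign

Periodic control can overcome gain-margin limits of LTI control [19]. Here, period two is enough to escape Theorem 1, which also holds for trajectories from rest.

**Theorem 6.** *For every $\varepsilon_2>0$ there is a linear 2-periodic filter, using the four signals of Definition 1 coordinatewise, and a constant $C$ with the following property. Every system in $\mathcal S_{\rm lin}$, started from rest, satisfies*

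$$\|x_k-x^*\|+\|\lambda_k-\lambda^*\|\le C\Big(1-\frac1{5\sqrt{\kappa\tau}}\Big)^k\big(\|x^*\|+\|\lambda^*\|\big).$$

*Proof.* On even steps, run Algorithm 1 for a virtual pair $(x'_j,\lambda'_j)$, whose dual step size corresponds to $\omega'=1/(2\sqrt{\kappa\tau})$. To do so, set $x_{2j}=x'_j$ and store $B^T\lambda'_j$, which is a scaled running sum of the signals $B^T(Bx_{2j}-b)$.

Let $t$ and $\rho$ be the parameters of this virtual algorithm. By Theorem 2, the virtual pair converges to $(x^*,\lambda^*)$ with $1-\rho\ge2/(5\sqrt{\kappa\tau})$. Also $t^2\le1/\tau$.

On odd steps, set

$$x_{2j+1}=x'_j+\frac{B^Tv_j}{\varepsilon_2},\qquad v_j=\rho^2v_{j-1}-\frac{(1+\rho)^2}{\bar\sigma^2}(\lambda_{2j}-\lambda'_j).$$

Only $B^Tv_j$ is needed, and it can be updated coordinatewise. By (2b),

$$\lambda_{2j+2}=\lambda_{2j}+BB^Tv_j+2\varepsilon_2(Bx'_j-b).$$

Thus $(\lambda_{2j}-\lambda^*,v_{j-1})$ is the state of a linear system driven by the virtual errors. For an eigenvalue $s$ of $BB^T$, its characteristic polynomial is (5) with $u=s/\bar\sigma^2\in[t^2,1]$. All errors at time $k$ are therefore bounded by a polynomial in $k$ times $\rho^{k/2}(\|x^*\|+\|\lambda^*\|)$, uniformly over the class. Finally, $\sqrt\rho<1-1/(5\sqrt{\kappa\tau})$. ∎

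## IV. Examples Revisited

### A. Congestion Control

Suppose the source protocol must work on the whole class with $\kappa=\tau=100$, and the links use $\varepsilon_2=\mu/(2\bar\sigma^2)$. Then $1/\omega=20000$. Table I evaluates the bounds of Section III.

**Table I. Time constant $1/(1-\rho)$, in steps**

| Redesign | Objectives | Lower bound | Achieved |
|---|---|---|---|
| LTI retrofit | quadratic | 9999 | below 10001 |
| LTI retrofit | $\mathscr S_{\mu,L}$ | 13200 | at most 13400 |
| 2-periodic, from rest | quadratic | not computed | at most 500 |

### B. Distributed PI Control

On a ring of $n$ agents, the reciprocals of the nonzero Laplacian eigenvalues sum to $(n^2-1)/12$. Hence

$$\bar T=\frac{k_P+k_0(n+1)/12}{\varepsilon_2}.$$

Keep the gains fixed, and let $b$ prescribe offsets between the agents. By Theorem 5, a model-based LTI redesign with gain margin two can have a rate independent of $n$ only if its error constant grows exponentially in $n$.

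## V. Conclusion and Future Work

With the dual integrator and the saddle point fixed, an LTI filter on the primal side can outperform exact primal minimization, but only by a bounded factor. As both condition numbers grow, the best factor tends to $2$ for quadratic objectives and to $3/2$ for smooth strongly convex objectives. A first-order lag on the price, combined with HB and AL terms, reaches these values.

Three questions remain open. The first is the exact rate within the narrow intervals of Corollary 1. The second is the nonlinear constant for bounded $\tau$ or in a fixed dimension. The third is whether a 2-periodic redesign can keep the rate of Theorem 6 from arbitrary filter states.

## Appendix: Proof of Theorem 4

The left side of the first equation in (10) increases from $2$ to $\infty$, so $\rho$ is well defined. It equals $\frac3{2(1-\rho)}+\frac1{2(1+\rho)}$, which gives the stated bound on $1-\rho$.

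Put

$$\delta=1-\rho,\qquad \gamma=1-\frac1\kappa,\qquad c=\kappa\delta(1-\rho^2)=\kappa\omega(1-\beta).$$

By (10), $1-\rho^2\le3\omega$. The hypotheses then give

$$\delta<0.005,\qquad \tau c\le3\delta,\qquad 0<\rho^2-\gamma\le\frac1\kappa,\qquad 0<\beta=\rho+\rho^2-1+c<\rho .\tag{12}$$

Translate the equilibrium to zero, so that $b=0$, $f(0)=0$ and $\nabla f(0)=0$. Define

$$e(x)=\frac{\frac L2\|x\|^2-f(x)}{L-\mu},\qquad p_k=\nabla e(x_k),\qquad q_k=x_k-p_k .$$

With $p_{-1}=q_{-1}=0$, put

$$u_k=p_k-\gamma p_{k-1},\qquad v_k=q_k-\rho^2q_{k-1}.$$

Fix $r\in(\rho,1)$. Write $\langle u,v\rangle_T=\sum_{k=0}^Tr^{-2k}\langle u_k,v_k\rangle$, with associated norm $\|\cdot\|_T$. The first proposition is a weighted Zames–Falb inequality of the kind used in [20].

**Proposition 1.** *$\langle u,v\rangle_T\ge0$ for every $T$.*

*Proof.* The function $e$ is convex with 1-Lipschitz gradient. By [21, Theorem 2.1.5],

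$$e(y)\ge e(x)+\langle\nabla e(x),y-x\rangle+\tfrac12\|\nabla e(y)-\nabla e(x)\|^2 .$$

Hence $\Phi_k=e(x_k)-\frac12\|p_k\|^2$ satisfies (8), including the index $*$. In particular, $\langle p_k,q_k\rangle\ge\Phi_k\ge0$. It follows that

$$\Big\langle p_k,\sum_ja_jq_j\Big\rangle\ge\sum_ja_j\Phi_j$$

whenever $a_j\le0$ for $j\ne k$ and $\sum_ja_j\ge0$. Here we set $\Phi_{-1}=0$.

Now rearrange:

$$\langle u,v\rangle_T=\sum_{k<T}r^{-2k}\langle p_k,v_k-\gamma r^{-2}v_{k+1}\rangle+r^{-2T}\langle p_T,v_T\rangle .$$

Each term has the required sign pattern. The coefficient sums are $(1-\gamma r^{-2})(1-\rho^2)$ and $1-\rho^2$, both positive. Therefore

$$\langle u,v\rangle_T\ge\gamma\Phi_0+(1-\gamma)\sum_{k=0}^Tr^{-2k}(\Phi_k-\rho^2\Phi_{k-1})\ge0.\qquad∎$$

The primal update is $x_{k+1}=\gamma p_k-\pi_k/L$. Regard $p$ as an input, and use singular-vector coordinates of $B$. The closed loop then splits into scalar-input systems.

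For a squared singular value $s$, put $y=(s/\underline\sigma^2-1)c$. By (12), $y\ge0$ and $y+c\le3\delta$. The characteristic polynomial is $z\chi(z)$, where

$$\chi(z)=(z-1)(z-\beta)+(y+c)(z-\gamma)=(z-\rho)(z-\rho^2)+y(z-\gamma).$$

The transfer function from $p$ to $x$ is $\gamma(z-1)(z-\beta)/(z\chi(z))$. Hence the transfer function from $u$ to $-v$ is

$$F(z)=\Big(1-\frac{\rho^2}z\Big)\Big(1+\frac{\gamma(y+c)}{\chi(z)}\Big).$$

On $\ker B$, the eigenvalues are $0$ and $\beta$, and $F(z)=1-\rho^2/z$.

**Proposition 2.** *Each of these systems has spectral radius at most $\rho$, and each $F$ is $\rho$-positive.*

*Proof.* This is clear on $\ker B$. Since $F(\infty)=1$, the case $y=0$ follows from the case $y>0$ by continuity and the minimum principle.

Let $y>0$. By (12), $\chi(\pm\rho)>0$ and $|\chi(0)|<\rho^2$, so both roots of $\chi$ lie in $|z|<\rho$. It remains to check that $\operatorname{Re}F>0$ at $z=\rho e^{i\theta}$.

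Put $w=1-\cos\theta$ and

$$G=\frac{\chi(z)}{z-\rho^2}=z-\rho+y+\frac{y(\rho^2-\gamma)}{z-\rho^2}.$$

Then

$$\operatorname{Re}F=\delta+\rho w+\gamma(y+c)\operatorname{Re}\frac1{zG}.$$

We have $\operatorname{Re}\,z(z-\rho)=\rho^2(2w^2-3w)$ and $\operatorname{Re}\,z/(z-\rho^2)>0$. Since $3\rho+y\le3$,

$$\operatorname{Re}(zG)\ge-3\rho^2w+\rho y(1-w)\ge\rho(y-3w).$$

If $y\ge3w$, we are done. Otherwise use

$$|z-\rho|^2=2\rho^2w,\qquad \operatorname{Re}(z-\rho)=-\rho w,\qquad |z-\rho^2|^2\ge\rho|z-\rho|^2 .$$

Expanding $|G|^2$ about $z-\rho$ and dropping the last square gives

$$|G|^2\ge2\rho^2w-2\rho yw-\frac{2y}{\kappa\sqrt\rho}.$$

As $y<3w$, it follows that

$$\rho|G|^2\ge2w\big(\rho^3-y-3/\kappa\big)\ge2w(1-6\delta-0.12)\ge\tfrac53w .$$

Thus $\operatorname{Re}\frac1{zG}\ge-\frac35(3-y/w)$. By the arithmetic–geometric mean inequality and $2\sqrt{3\rho/5}\ge1.54$,

$$\begin{aligned}
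\operatorname{Re}F&\ge\delta+\rho w+\frac{3y^2}{5w}-\frac95(y+c)\\
&\ge\delta-0.26(y+c)-1.54c\\
&\ge\delta\Big(1-0.78-\frac{4.62}{25}\Big)>0.\qquad∎
\end{aligned}$$

To finish, Harnack's inequality and $F(\infty)=1$ give $\operatorname{Re}F\ge\frac{r-\rho}{r+\rho}$ on $|z|=r$.

By linearity, $v=-Fu+v^0$, where $v^0$ is the free response. The state matrices in Proposition 2 range over a compact set with spectral radius at most $\rho$. So $\|v^0\|_T\le C\|\xi_0\|$, uniformly in $T$ and over the class. Proposition 1, causality and Parseval's identity now give

$$0\le\langle u,v\rangle_T\le-\frac{r-\rho}{r+\rho}\|u\|_T^2+C\|\xi_0\|\,\|u\|_T .$$

Hence $\|u_k\|=O(r^k\|\xi_0\|)$. Since $\gamma<r$, the same bound holds for $p_k$. By Proposition 2, it then holds for the whole state, uniformly over $\mathcal S_{\rm nl}$. ∎
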